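# Near-tight sample bounds for differentially private causal graph discovery in bounded-degree binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Private causal discovery algorithms such as `Priv-PC` run many conditional independence tests and compose their privacy costs. We determine, up to logarithmic factors, how far any algorithm can improve on this. Consider networks on $d$ binary variables with maximum degree $q$, where $4\le q<d$. Let $k=2^q$, $\alpha\le 1/(100q)$ and $\epsilon\le1$.

Under $(\epsilon,\delta)$-privacy with $0<\delta\le\epsilon/\sqrt d$, finding every edge of strength $\alpha$ and no false edge takes the non-private sample size plus
$$\frac{k^{3/4}d^{1/8}}{\alpha\epsilon^{1/4}}+\frac{k^{1/3}d^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{\sqrt d}{\alpha\epsilon}.$$
Under pure privacy we study exact recovery, where some edges are given and all other edges have strength $\alpha$. For the worst given set, this takes the non-private sample size plus
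$$\frac{k^{3/4}d^{1/4}}{\alpha\epsilon^{1/4}}+\frac{k^{1/3}d^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{d}{\alpha\epsilon}.$$
The middle term does not change, although composition would raise $d^{1/3}$ to $d^{2/3}$. The algorithm that attains it takes exponential time and does not need to know the causal order.

## 1 Introduction

The `PC` algorithm [16] learns the skeleton of a causal graph by deleting each pair of variables that some conditioning set makes independent. Every test reads the same records, so a private version has to spread one budget over all of them. A test of order $q$ also splits the records into up to $k=2^q$ blocks, many of which may be nearly empty. We ask how many records these two difficulties require together.

**State-of-the-art.** `EM-PC` [20] privatizes `PC` with the exponential mechanism. Wang, Pang and Song [19] introduced `Priv-PC`, which combines a sparse vector `sieve`, a Laplace `examine` step and conditional Kendall's $\tau$. `CURATE` [3] adapts the budget to the order of the tests. We know of no sample complexity lower bound matching any of these algorithms. For undirected models, Zhang et al. [22] prove that learning the structure with pure privacy needs $\Omega(d)$ records. For one non-private test, Canonne et al. [6] prove that the optimal sample size has order
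$$N_0=\frac{\sqrt k}{\alpha^2}+\min\Big\{\frac{k^{7/8}}{\alpha},\frac{k^{6/7}}{\alpha^{8/7}}\Big\}.$$

**Proposed bounds.** Define
$$\Phi(R,R')=N_0+\frac{k^{3/4}R^{1/4}}{\alpha}+\frac{k^{1/3}R'^{\,2/3}}{\alpha^{4/3}}+\frac R\alpha .$$
In the parameter range of the abstract, we prove two characterizations.

- Finding all strong edges and no false edge under approximate privacy takes $\tilde\Theta(\Phi(\sqrt d/\epsilon,\sqrt d/\epsilon))$ records. The accounting of `Priv-PC` leads to at least $\Omega(\Phi(d/\epsilon,d/\epsilon))$ on sparse graphs, whichever statistic is used.
- Exact recovery under pure privacy, when every edge is either given or strong, takes $\tilde\Theta(\Phi(d/\epsilon,\sqrt d/\epsilon))$ records. The upper bound holds for every given edge set, including the empty one. The lower bound uses a nonempty one.

The tilde hides powers of the logarithms of $d,k,1/\alpha,1/\epsilon$ and, in the first case, $1/\delta$. In particular it hides powers of $q$. The terms $N_0$ and $R/\alpha$ have familiar forms. Our contribution is the other two terms, where the number of blocks interacts with the number of variables.

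**Independence tests.** The lower bound extends fingerprinting to tests whose signal appears only in pairs or quadruples of records. The first upper bound uses a variant of conditional Kendall's $\tau$ with constant sensitivity and no minimum block size. The second uses a joint test of $s$ Markov conditions of a candidate graph. Its sensitivity is 1, and its signal grows like $\sqrt s$ until it saturates, with no assumption on the dependence among the $s$ violations.

## 2 Preliminaries

Throughout, $4\le q<d$, $k=2^q$, $0<\alpha\le1/(100q)$ and $0<\epsilon\le1$. The data are $n$ i.i.d. records, and we take $n$ even in the upper bounds. Put $L=q\ln(dn)$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le L^{O(1)}b$. The absolute constant $C_0$ is chosen last, after all the hidden exponents.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(x)\in\mathcal S]\le e^\epsilon\,\mathbb P[\mathcal A(x')\in\mathcal S]+\delta$ for all neighbors and all events. It is $\epsilon$-private, or pure, if $\delta=0$. The sensitivity of a function is its largest change between neighbors.

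We use three standard facts [11], for functions of sensitivity $\Delta$.

- *Sparse vector.* Add $\mathrm{Lap}(2\Delta/\epsilon_0)$ to a threshold and $\mathrm{Lap}(4\Delta/\epsilon_0)$ to each query. Reporting the first query above the threshold is $\epsilon_0$-private.
- *Advanced composition.* Any $r$ adaptive $\epsilon_0$-private rounds are $(\epsilon_0\sqrt{2r\ln(1/\delta)}+r\epsilon_0(e^{\epsilon_0}-1),\delta)$-private.
- *Exponential mechanism.* Sampling $E$ with probability proportional to $w(E)e^{-\epsilon\,\mathrm{score}(E)/(2\Delta)}$ is $\epsilon$-private for data-independent weights $w$.

### 2.2 Conditional Independence Test

The variables are $V_1,\dots,V_d\in\{\pm1\}$. A *test* is a triple $(i,j\mid S)$ with $i\neq j$, $i,j\notin S$ and $|S|\le q$. Its *blocks* are the values of $V_S$. Define
$$\mathrm{dep}(i,j\mid S)=\mathbb E\,|\mathrm{Cov}(V_i,V_j\mid V_S)|.$$
This is twice the total variation distance from the law of $(V_i,V_j,V_S)$ to the conditionally independent law with the same $(V_i,V_S)$ and $(V_j,V_S)$ marginals.

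A test is *light* if the blocks of probability below $2/n$ contribute at least $\alpha/2$ to $\mathrm{dep}$. It is *heavy* if the other blocks do. Every test with $\mathrm{dep}\ge\alpha$ is light or heavy.

### 2.3 Causal Graph Discovery

A *network* is a distribution that is Markov to a DAG whose skeleton $E^*$ has maximum degree at most $q$. A pair is *strong* if $\mathrm{dep}(i,j\mid S)\ge\alpha$ for every test of that pair. A nonadjacent pair has $\mathrm{dep}=0$ given the parents of its later endpoint, so strong pairs are edges.

**Definition 1 (Strong-edge discovery).** For every network, output with probability at least $2/3$ a subset of $E^*$ that contains all strong edges.

**Definition 2 (Exact recovery).** A public edge set $E_0$ is given. For every network such that $E_0\subseteq E^*$ and all edges of $E^*\setminus E_0$ are strong, output $E^*$ with probability at least $2/3$.

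## 3 Limits of Differentially Private Causal Graph Discovery

We first state the lower bounds. We then give a single test and use it in two matching algorithms.

### 3.1 Lower Bounds

**Theorem 1.** Let $m=\lfloor d/(q+1)\rfloor$.

(a) If $\delta\le\epsilon/\sqrt d$, then $(\epsilon,\delta)$-private strong-edge discovery needs $n\ge c\,\Phi(\sqrt m/\epsilon,\sqrt m/\epsilon)$.

(b) For some $E_0$, $\epsilon$-private exact recovery needs $n\ge c\,\Phi(m/\epsilon,\sqrt m/\epsilon)$.

The proof is in Appendix A. It uses $m$ pairs of variables with a common confounder and moves each pair from independence to dependence along a path of priors. Moment matching removes from the likelihood derivative every term that involves fewer than two records of a block or, on another path, fewer than four. We divide each remaining term among its records and apply privacy to one record at a time.

### 3.2 Split Kendall's $\tau$

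**Theorem 2.** Every test has a score $\hat\tau(i,j\mid S)$ of sensitivity at most 4, computable in time polynomial in $n$ and $q$, with the following property. If $n\ge L^{C_0}N_0$, then for every distribution, with probability at least $0.99$, all tests satisfy:

(a) $\hat\tau\le0$ if $\mathrm{dep}=0$;

(b) $\hat\tau\ge c(n\alpha)^4/k^3$ if the test is light;

(c) $\hat\tau\ge c\min\{n\alpha,\ n^{3/2}\alpha^2/\sqrt k\}$ if the test is heavy.

The construction and proof are in Appendix B.

### 3.3 Keep-PC Algorithm

`Priv-PC` pays for every deleted pair. In a sparse graph it is cheaper to pay for the pairs that are kept.

**Algorithm 1 (`Keep-PC`).**

1. Set $\epsilon_0=\epsilon/\sqrt{8dq\ln(1/\delta)}$ and $T=CL/\epsilon_0$.
2. Scan the pairs with an $\epsilon_0$-private sparse vector, using the query $\min_S\hat\tau(i,j\mid S)$ and threshold $T$.
3. Output each reported pair and continue with fresh threshold noise, for at most $dq$ rounds.

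**Theorem 3.** Let $0<\delta\le1/2$ and $R=\sqrt{d\ln(1/\delta)}/\epsilon$. `Keep-PC` is $(\epsilon,\delta)$-private and runs in time $d^{q+2}\mathrm{poly}(n,q)$. It solves strong-edge discovery if $n\ge L^{C_0}\Phi(R,R)$.

*Proof.* The queries have sensitivity 4. Advanced composition gives a total cost of at most $\epsilon/2+2dq\epsilon_0^2\le\epsilon$.

With probability $0.99$, every noise variable is smaller than $T/2$ in absolute value. On the event of Theorem 2, nonadjacent pairs have query value at most 0. By the bound on $n$, strong pairs have value at least $2T$. So only true edges are reported, the round limit is not reached, and every strong edge is reported. ∎

### 3.4 Chain-PC Algorithm

Under pure privacy, the same algorithm would have a budget of only $\epsilon/(dq)$ per round. To do better, we test many Markov conditions at once.

**Definition 3 (Chain).** A *chain* of a DAG $G$ is a sequence of tests $(i_a,j_a\mid \mathrm{Pa}_G(j_a))$, $a=1,\dots,s$, with the following property. In some topological order of $G$, the vertices $j_1,\dots,j_s$ are strictly increasing and each $i_a$ precedes $j_a$.

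Put
$$D_1=\frac{n^{3/2}\alpha^2}{\sqrt k},\qquad D_2=\min\Big\{n\alpha,\frac{n^2\alpha^2}{k}\Big\}.$$

**Theorem 4 (Chain test).** For every chain $F$ of length $s$ and every power of two $\Lambda\in[1,n]$, there is a function $\rho_{F,\Lambda}$ of sensitivity 1 with these properties.

(a) If the distribution is Markov to a DAG of which $F$ is a chain, then $\mathbb E\rho_{F,\Lambda}\le\sqrt n$.

(b) Suppose $n\ge L^{C_0}\sqrt k/\alpha^2$. For any distribution under which all tests of $F$ are heavy, some $\Lambda$ satisfies
$$\mathbb E\rho_{F,\Lambda}+\sqrt{nL}\gtrsim\min\{\sqrt s\,D_1,\ D_2\}.$$

The function $\rho_{F,\Lambda}$ is the Hamming distance to the datasets that look typical under the null. Under the null, the residuals along a chain are martingale differences, so the effects of one record on the $s$ tests largely cancel. The difficulty is that the alternative need not have any such cancellation. Appendix C handles this by comparing three overlapping samples.

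**Algorithm 2 (`Chain-PC`).**

1. For a DAG $G$ of maximum degree at most $q$, let $\mathrm{score}(G)$ be the largest of the following numbers:
   - zero;
   - $\hat\tau$ of any chain of $G$ of length one;
   - $\rho_{F,\Lambda}-C\sqrt{n|F|L}$, for any chain $F$ of $G$ and any $\Lambda$.
2. Let $\mathrm{score}(E)$ be the smallest score of a DAG with skeleton $E$.
3. Among all $E\supseteq E_0$ of maximum degree at most $q$, sample one with probability proportional to $d^{-6|E|}e^{-\epsilon\,\mathrm{score}(E)/8}$.

**Theorem 5.** `Chain-PC` is $\epsilon$-private. For every $E_0$, it solves exact recovery if $n\ge L^{C_0}\Phi(d/\epsilon,\sqrt d/\epsilon)$.

The proof is in Appendix D.

## 4 Evaluation

We evaluate the bounds analytically by answering two questions.

**How far can `Priv-PC` be improved?** The case $m=1$ of Appendix A applies to a single test. It shows that an $\epsilon_0$-private test with worst-case error $1/3$ needs $c\,\Phi(1/\epsilon_0,1/\epsilon_0)$ records, whichever statistic it uses.

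When $d\ge2q$, a correct run of `Priv-PC` deletes $\Omega(d^2)$ pairs. Advanced composition then leaves $\epsilon_0=O(\epsilon/d)$ per round. Under pure privacy, dividing the budget among just the $m$ candidate edges of our construction leaves $\tilde O(\epsilon/d)$ for each. The table gives the resulting powers of $d$ in the three privacy terms.

| Method | Privacy | $k^{3/4}$ term | $k^{1/3}$ term | Last term |
|---|---|---|---|---|
| `Priv-PC` accounting | approximate | $d^{1/4}$ | $d^{2/3}$ | $d$ |
| Optimal strong-edge discovery | approximate | $d^{1/8}$ | $d^{1/3}$ | $d^{1/2}$ |
| One budget per candidate edge | pure | $d^{1/4}$ | $d^{2/3}$ | $d$ |
| Optimal exact recovery | pure | $d^{1/4}$ | $d^{1/3}$ | $d$ |

**Do the new terms matter?** Take $\epsilon=1$ and ignore logarithms.

- For $k=d^{1/2}$ and $\alpha=d^{-3/16}$, strong-edge discovery takes $d^{3/4}$ records. The familiar terms $N_0$ and $\sqrt d/\alpha$ give only $d^{11/16}$.
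- For $k=d$ and $\alpha=d^{-1/2}$, `Chain-PC` uses $d^{3/2}$ records, which is the non-private rate. One budget per edge needs $d^{5/3}$.

## 5 Related Work

**Lower bounds.** Fingerprinting lower bounds for privacy are due to Bun, Ullman and Vadhan [4]. Steinke and Ullman [17] apply them to selection and to testing many means. The privacy step in our Lemma 2 follows the score attack [5]. The addition here is the splitting of a moment-matched mixture among records.

The priors that match three moments come from [6]. The pure lower bound uses packing [12] and coupling [1]. Acharya, Sun and Zhang [1] obtained the term $k^{1/3}/(\alpha^{4/3}\epsilon^{2/3})$ for one identity test, and Kim [14] uses a transport inequality for the corresponding two-sample term.

**Upper bounds.** Split Kendall's $\tau$ adapts the split closeness statistic of Diakonikolas et al. [9]. That statistic was privatized by Zhang [21] and averaged over splits by Kim [14].

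Scoring by Hamming distance follows the reductions from privacy to robustness [2, 13]. Regularity conditions resembling ours appear in private and robust mean testing for product distributions and Gaussians [7, 8]. Theorem 4 has a composite null and allows arbitrary dependence under the alternative.

For undirected models in which all edges are strong, approximate privacy needs only logarithmically many records in $d$ [22]. This is consistent with Theorem 1(a), which permits weak edges, although it does not require them to be found.

## 6 Conclusion & Future Work

For bounded-degree binary networks, composing tests is nearly optimal for approximately private strong-edge discovery, provided one pays for the kept edges. For exact recovery under pure privacy, composing tests can lose a polynomial factor.

Three questions remain open:

- Can the rate of `Chain-PC` be attained in time $d^{O(q)}\mathrm{poly}(n)$?
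- Does that rate extend to networks with unknown weak edges?
- Does Theorem 1(b) hold with $E_0=\emptyset$?

## Potential Broader Impact

These bounds show when a study is too small for any private method to guarantee a reliable graph. They are worst-case bounds with unoptimized logarithmic factors, so they should not be used directly to plan sample sizes.

## Appendix A. Proof of the Lower Bounds

### A.1 The networks

Let $Z\in\{\pm1\}^{q-1}$. With probability $p\le1/2$ we have $(Z_1,Z_2)=(1,1)$, and we call $Z$ *active*. Otherwise $(Z_1,Z_2)$ is uniform on the other three values. The remaining bits are independent fair signs. There are $K=k/8$ active values.

The network has $m$ modules. Module $j$ consists of an exact copy of $Z$ and two variables $X_j,Y_j$. Unused variables are isolated fair signs. The set $E_0$ contains:

- the edge $Z_1\to Z_2$ in the first module;
- an edge from each bit to its copy in the next module;
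- edges from each bit of module $j$ to $X_j$ and to $Y_j$.

The edge $X_j\to Y_j$ is optional. All degrees are at most $q$.

Given $Z=z$, the pairs $(X_j,Y_j)$ are independent of each other. For inactive $z$, the variables $X_j,Y_j$ are independent with mean $\gamma\chi(z)$, where $\chi(z)=\prod_iz_i$ and $\gamma^2=1/(2q)$. For active $z$, their law is chosen below and always gives them equal means.

**Lemma 1.** If $\alpha\le\mathbb E|\mathrm{Cov}(X_j,Y_j\mid Z)|\le3\alpha$, then $X_jY_j$ is strong. This holds for all $\alpha\le1/(48q)$.

*Proof.* If $S$ contains a copy of every bit, then $\mathrm{dep}$ equals the quantity in the hypothesis. Otherwise let $f(Z)$ be the common conditional mean of $X_j$ and $Y_j$. The law of total covariance gives
$$\mathrm{dep}\ge\mathbb E\,\mathrm{Cov}(X_j,Y_j\mid V_S)\ge\mathbb E\,\mathrm{Var}(f(Z)\mid V_S)-3\alpha .$$

Take a bit with no copy in $S$ and reveal all the other bits. This can only decrease the expected variance. With probability at least $\frac23(1-p)\ge\frac13$, both values of the missing bit give an inactive $Z$. In that case $\chi(Z)$ is a fair sign, observed through at most $q$ independent signs of mean $\gamma\chi$.

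Let $p_\pm$ be the two laws of these observations. By Cauchy–Schwarz, the expected posterior variance of $\chi$ is
$$\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2\ge(1-\gamma^2)^q\ge\frac12 .$$
Hence $\mathrm{dep}\ge\gamma^2/6-3\alpha\ge\alpha$. ∎

### A.2 Three paths of priors

In an active block $z$, a pair has law $Q_{u_z}$, where $Q_u=(1+u\psi)Q_0$ and $\mathbb E_{Q_0}\psi=0$. A *path* assigns to each $t\in[0,1]$ a prior on $u=(u_z)$. Put $a=2\alpha$.

- **Path I.** Take $p=1/2$, $Q_u(x,y)=(1+uxy)/4$ and $u_z=ta$.
- **Path II.** Take the same $p$ and $Q_u$. The $u_z$ are i.i.d. from $\nu_t=(1-t)\nu_0+t\nu_1$, where $\nu_0$ is the point mass at 0 and $\nu_1$ is uniform on $\pm a$.
- **Path III.** Take $p=16\alpha$ and $Q_u(x,y)=(1+u(x+y)+xy/16)/4$, which has covariance $1/16-u^2$. Again the $u_z$ are i.i.d. from $\nu_t$. Now $\nu_0$ is uniform on $\pm1/4$, and $\nu_1$ gives mass $3/4$ to 0 and $1/8$ to each of $\pm1/2$. The first three moments of $\nu_0$ and $\nu_1$ agree.

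On each path, the optional edge can be omitted at $t=0$, and it is strong at $t=1$ by Lemma 1. Both statements hold whatever the parameters of the other modules are.

Let $\mathbf Z$ list the $Z$-values of all records, and let $W=(W_1,\dots,W_n)$ list the values of one pair. We say that a path has *cost at most $J$* if there are functions $h_r(t,u,\mathbf Z,W)$ and $\sigma_r(\mathbf Z)\ge0$, with $\sum_r\mathbb E\sigma_r\le J$, such that for $0<t<1$:

1. $\frac{d}{dt}\mathbb E_t[f(W)\mid\mathbf Z]=\mathbb E_t[f(W)\sum_rh_r\mid\mathbf Z]$ for every $f$;
2. $\mathbb E_t[h_r\mid u,\mathbf Z,W_{-r}]=0$;
3. $\mathbb E_t[h_r^2\mid\mathbf Z]\le\sigma_r^2/(t(1-t))$.

**Lemma 2.** Suppose one of these paths has cost at most $J$. If an algorithm as in either part of Theorem 1 exists, then $J\ge c\sqrt m/\epsilon$.

*Proof for approximate privacy.* Draw $t_1,\dots,t_m$ independently with density $1/(\pi\sqrt{t(1-t)})$, and draw the parameters of module $j$ from the prior at $t_j$. Let $M_j$ indicate that $X_jY_j$ is reported. Put $H_{jr}=\pi\sqrt{t_j(1-t_j)}\,h_{jr}$, where $h_{jr}$ is $h_r$ for module $j$.

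The mean of $M_j$ given $t_j$ is a polynomial in $t_j$. It is at most $1/3$ at 0 and at least $2/3$ at 1. Integrating property 1 gives
$$\frac m3\le\sum_r\mathbb E\sum_jM_jH_{jr}.\tag{1}$$

Fix $r$, and let $M'$ be the output after record $r$ is replaced by a fixed record. Put $\phi(M)=\sum_jM_jH_{jr}$. Condition on all data and parameters, and apply privacy to the positive and negative parts of $\phi$. This gives
$$\mathbb E\phi(M)\le\mathbb E\phi(M')+(e^\epsilon-1)\mathbb E|\phi(M')|+2\delta\,\mathbb E\sum_j|H_{jr}|.$$

Given everything except the pairs in record $r$, the variables $H_{1r},\dots,H_{mr}$ are independent, centered and independent of $M'$. So $\mathbb E\phi(M')=0$ and $\mathbb E[\phi(M')^2\mid\mathbf Z]\le m\pi^2\sigma_r^2$. Therefore
$$\mathbb E\phi(M)\le(2\epsilon\sqrt m+2\delta m)\pi\,\mathbb E\sigma_r\le4\pi\epsilon\sqrt m\,\mathbb E\sigma_r.$$
Substituting into (1) proves the claim.

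*Proof for pure privacy.* For $b\in\{0,1\}^m$, let $\mathsf D_b$ be the law of the dataset when $t_j=b_j$. Suppose each $\mathsf D_b$ can be coupled with $\mathsf D_0$ at expected Hamming distance at most $w$.

By Markov's inequality and group privacy, the algorithm run on $\mathsf D_0$ outputs the graph of $b$ with probability at least $e^{-6\epsilon w}/2$. The sum of these probabilities over $b\ne0$ is at most $1/3$. Hence
$$w\ge cm/\epsilon.\tag{2}$$

Now move all modules with $b_j=1$ along the path together. For $f$ of sensitivity 1, properties 1–3 give
$$\Big|\frac d{dt}\mathbb E_tf\Big|\le\sum_r\mathbb E_t\Big|\sum_{j:b_j=1}h_{jr}\Big|\le\frac{\sqrt m\,J}{\sqrt{t(1-t)}}.$$
By Kantorovich duality we may take $w=\pi\sqrt mJ$ in (2). ∎

**Lemma 3.** Let $\lambda=np/K$.

- Path I has cost at most $Cn\alpha$.
- Path II has cost at most $Cn^{3/2}\alpha^2/\sqrt k$ if $\lambda a^2\le1$.
- Path III has cost at most $C(n\alpha)^4/k^3$ if $\lambda\le1$.

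*Proof.* Set $h_r=\sigma_r=0$ for inactive records, and write $\psi_r=\psi(W_r)$. On Path I, use the ordinary score $h_r=a\psi_r/(1+ta\psi_r)$ and $\sigma_r=a$.

For the other paths, let $\Delta_i=\int u^i\,d(\nu_1-\nu_0)$, and let $I$ be the set of records in an active block $z$. Their density relative to $Q_0^{\otimes I}$ is $\int\prod_{r\in I}(1+u\psi_r)\,d\nu_t$. Its derivative in $t$ is $\sum_{\emptyset\ne B\subseteq I}\Delta_{|B|}\prod_{r\in B}\psi_r$. Define
$$h_r=\frac{\mathbf 1\{u_z=0\}}{\nu_t(\{0\})}\sum_{B\subseteq I,\ B\ni r}\frac{\Delta_{|B|}}{|B|}\prod_{r'\in B}\psi_{r'}.$$

Given $\mathbf Z$, the blocks are independent, so the product rule gives property 1. On the event $u_z=0$ the $\psi_r$ are independent and centered. This gives property 2 and makes the products orthogonal.

Both paths have $\nu_t(\{0\})\ge\frac34t(1-t)$ and $\Delta_1=0$. So property 3 holds with
$$\sigma_r^2=\sum_{i\ge2}\binom{N}{i-1}\Delta_i^2v^i,\qquad N=|I|-1,\quad v=\mathbb E_{Q_0}\psi^2 .$$
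Given that $r$ is active, $N$ is binomial with mean at most $\lambda$.

On Path II, $v=1$ and $|\Delta_i|\le a^i$. The conditional mean of $\sigma_r^2$ is thus at most $a^2(e^{\lambda a^2}-1)\le2\lambda a^4$. The cost is at most $npa^2\sqrt{2\lambda}$.

On Path III, $v\le2$, $|\Delta_i|\le2^{-i}$, and $\Delta_i=0$ for $i\le3$. So $\sigma_r^2$ is at most the integer $\binom N32^{N-3}$, and hence so is $\sigma_r$. The conditional mean of this integer is at most $\lambda^3e^\lambda/6$. The cost is at most $np\lambda^3$. ∎

### A.3 Proof of Theorem 1

Let $R=\sqrt m/\epsilon$. Lemmas 2 and 3 give the following bounds in both privacy models.

- Path I gives $n\ge cR/\alpha$.
- Path II gives $n\ge ck^{1/3}R^{2/3}/\alpha^{4/3}$ when $\lambda a^2\le1$. Otherwise $n\ge ck/\alpha^2$, and the same bound follows from $n\ge c(k/\alpha^2)^{1/3}(R/\alpha)^{2/3}$.
- Path III gives $n\ge ck^{3/4}R^{1/4}/\alpha$ when $\lambda\le1$. Otherwise $n\ge ck/\alpha$, and the same bound follows from $n\ge c(k/\alpha)^{3/4}(R/\alpha)^{1/4}$.

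For pure privacy, we also couple Path III directly. Use the same $\mathbf Z$ and the same inactive records in both datasets. By moment matching, a block with at most three records has the same law under every $\mathsf D_b$, so use the same records there too. Then $w\le np\min\{1,\lambda^3\}$. Inequality (2) gives both $n\ge cm/(\alpha\epsilon)$ and $n\ge ck^{3/4}(m/\epsilon)^{1/4}/\alpha$.

It remains to prove $n\ge cN_0$. Theorem 1.1 of [6] concerns binary $X,Y$ and a conditioning variable with $K=k/8$ values. It says that distinguishing conditional independence from total variation distance more than $2\alpha$, with error $1/3$, needs $\Omega(N_0)$ samples.

Use one module with $p=1/4$, and let $E_0$ be the complete graph on its $q+1$ variables minus $XY$. Place the unknown instance on the active values. On the inactive values set $X=Y=\chi(Z)$. A conditionally independent instance gives a network with skeleton $E_0$.

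A far instance has $\mathrm{dep}\ge\alpha$ when $S$ contains all bits of $Z$. If $S$ misses a bit, revealing the other bits as in Lemma 1 gives
$$\mathbb E\,\mathrm{Cov}(X,Y\mid V_S)=\mathbb E\,\mathrm{Var}\big(\tfrac{X+Y}2\mid V_S\big)-\mathbb E\,\mathrm{Var}\big(\tfrac{X-Y}2\mid V_S\big)\ge\tfrac12-\tfrac14 .$$
So $XY$ is strong, and either discovery task solves the testing problem. For part (b), take whichever of the two sets $E_0$ gives the larger bound. ∎

*Remark.* The bounds also hold for algorithms that need only be correct on strictly positive, faithful networks. Build the examples with margin $2\alpha$ and perturb them. Positive faithful parameters are dense [15], and for fixed $n$ both $\mathrm{dep}$ and the output probabilities are continuous.

## Appendix B. Sensitivity and Power of Split Kendall's $\tau$

**Definition.** The concordance of two records is $(X-X')(Y-Y')/4\in\{-1,0,1\}$. Its mean is half the covariance.

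Let $b\in\{1,\infty\}$. In a block of $N$ records, order the records at random and form $M=\min\{\lfloor N/4\rfloor,b\}$ consecutive quadruples. Let $A$ be the sum of the concordances of their first pairs, and $B$ the sum for their second pairs. Put
$$\varphi(A,B)=\mathrm{sign}(AB)\min\{|A|,|B|\}.$$
Let $T_b$ be the sum over blocks of the average of $\varphi(A,B)$ over orderings. The average can be computed by dynamic programming over the remaining $2\times2$ table and the partial sums. Define
$$\hat\tau=\max\Big\{T_1-C\sqrt{\min(n,k)L},\ \ T_\infty-C\sqrt{nL}\Big\}.$$

**Sensitivity.** To insert a record into a random ordering, append it and swap it with a uniformly chosen position. At most one old concordance changes, by at most 1, and at most one quadruple is created. The function $\varphi$ is 1-Lipschitz in the maximum norm, so an insertion changes $T_b$ by at most 2. A replacement changes it by at most 4.

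**Mean in one block.** Condition on $N$, and let $\theta=|\mathrm{Cov}|/2$. By symmetry, assume that the covariance is nonnegative. The variables $A,B$ are i.i.d., so
$$\mathbb E\varphi=\sum_{i\ge1}\big(\mathbb P[A\ge i]-\mathbb P[A\le-i]\big)^2.$$
This is nonnegative. It equals 0 when $\theta=0$, and it equals $\theta^2$ when $M=1$.

For $M\ge1$, put $h=\lceil2\sqrt M+M\theta\rceil$, and let $[\cdot]$ denote clipping to $[-2h,2h]$. Each concordance is a mixture of the constant 1, with weight $\theta$, and a symmetric variable. Thus $A=J+A_0$, where $J\sim\mathrm{Bin}(M,\theta)$ and, given $J$, the variable $A_0$ is symmetric with variance at most $M$.

Chebyshev's inequality gives $\mathbb P[|A_0|\le h\mid J]\ge3/4$. Therefore
$$\mathbb E[A]=\mathbb E\big([A_0+J]-[A_0]\big)\ge\tfrac34\mathbb E\min(J,h)\ge\tfrac34\Big(\mathbb EJ-\frac{\mathbb EJ^2}{4h}\Big)\ge\frac{M\theta}2,$$
where the left side is the mean of the clipped $A$. Cauchy–Schwarz over $i\le2h$ now gives
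$$\mathbb E\varphi\ge\frac{M^2\theta^2}{8h}\ge\frac1{32}\min\{M^{3/2}\theta^2,M\theta\}.$$

**Sum over blocks.** Let $\nu_z=n\,\mathbb P[V_S=z]$. If $\nu_z<2$, then $\mathbb P[N_z\ge4]\ge c\nu_z^4$. For a light test, convexity gives
$$\mathbb ET_1\ge c\sum_{\nu_z<2}(\nu_z\theta_z)^4\ge c(n\alpha)^4/k^3 .$$

If $\nu_z\ge2$, then $N_z\ge\max(4,\nu_z/2)$ with probability at least $c$. For a heavy test,
$$\mathbb ET_\infty\ge c\sum_{\nu_z\ge2}\min\Big\{\frac{(\nu_z\theta_z)^2}{\sqrt{\nu_z}},\ \nu_z\theta_z\Big\}\ge c\min\Big\{\frac{(n\alpha)^2}{\sqrt{nk}},\ n\alpha\Big\}.$$
For the last step, split the blocks according to which term is smaller, and use Cauchy–Schwarz with $\sum_z\sqrt{\nu_z}\le\sqrt{nk}$.

**Concentration.** There are at most $e^{2L}$ tests. McDiarmid's inequality and a union bound limit all deviations of $T_1$ and $T_\infty$ to $C\sqrt{nL}$.

The deviations of $T_1$ are also at most $C\sqrt{kL}$. Given the block counts, $T_1$ is a sum of at most $k$ independent terms in $[-1,1]$. Its conditional mean is $\sum_z\theta_z^2\mathbf 1\{N_z\ge4\}$. The terms of this sum are negatively associated, so Hoeffding's inequality applies to it as well [10].

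The hypothesis $n\ge L^{C_0}N_0$ makes each lower bound on the mean at least four times the corresponding deviation bound. This proves Theorem 2. ∎

## Appendix C. Proof for the Chain Test

Fix $\Lambda$ and a chain with tests $(X_a,Y_a\mid S_a)$, $a\le s$. Call $P$ *null* if it is Markov to a DAG that has this chain. Every null satisfies:

> (★) Given $X_a$, $V_{S_a}$ and all variables of earlier tests, the law of $Y_a$ depends only on $V_{S_a}$.

A *cell* $i=(a,z)$ is a block $z$ of test $a$. There are at most $sk$ cells, and each record lies in exactly $s$ of them. All vectors below are indexed by cells, and $\|\cdot\|$ is the Euclidean norm. Put
$$\beta=e^{-20L},\qquad\kappa=\sqrt{s/\Lambda}+s/\Lambda,\qquad H(v)=\sum_i\min\{v_i^2,|v_i|\}.$$
We also apply $H$ to scalars. Treating $|u_i|\le1$ and $|u_i|>1$ separately shows that
$$|\langle u,v\rangle|\le\tfrac14\|v\|^2+\tilde O(H(u))\qquad\text{whenever }\|v\|_\infty\lesssim1.\tag{3}$$

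For a list $y$ of records, $N$ of which lie in cell $i$, define
$$g_i(y)=\frac{N\sum XY-\sum X\sum Y}{(N+\Lambda)^{3/2}}.$$
The sums run over those $N$ records, and $X,Y$ are the variables of the cell's test. The numerator is the Kendall sum $\sum_{r<r'}(X_r-X_{r'})(Y_r-Y_{r'})$. It is unchanged by shifting $X$ or $Y$, and its absolute value is at most $N^2$. Adding a record changes it by at most $4N$. Consequently, replacing one record changes $g$ by at most $Cs/\sqrt\Lambda$ in $\ell_1$.

### C.1 Typical datasets

Split the record positions into halves $A$ and $B$. For a null $P$, let $\lambda_i=\frac n2P(\text{cell }i)$ and $\ell_i=\lambda_i+\Lambda$. Let $\tilde X,\tilde Y$ denote $X,Y$ minus their $P$-means in the cell, taking these means to be 0 in cells of probability 0.

Record $r$ has three feature vectors. They vanish outside its $s$ cells, and on those cells
$$\xi_{ri}=\tilde X\tilde Y/\sqrt{\ell_i},\qquad\zeta_{ri}=\tilde Y/\sqrt{\ell_i},\qquad\eta_{ri}=(\lambda_i/\ell_i)\,\xi_{ri}.$$
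For a set $R$ of positions, write $\xi_R=\sum_{r\in R}\xi_r$, and likewise $\zeta_R$ and $\eta_R$.

A dataset $x$ is *$P$-typical* if the following conditions hold, with fixed hidden powers of $L$.

- **(T1)** In each half and cell, $|N-\lambda|$, $|\sum\tilde X|$, $|\sum\tilde Y|$ and $|\sum\tilde X\tilde Y|$ are all $\lesssim\sqrt\ell$.
- **(T2)** $\|\sum_r\eta_r\eta_r^\top\|_{\rm op}\lesssim1+s/\Lambda$.
- **(T3)** $|\langle g(x_A),g(x_B)\rangle|\lesssim\sqrt{sk}$. Also $|\langle\eta_r,g(x_B)\rangle|\lesssim\kappa$ for all $r\in A$, and symmetrically for $r\in B$.
- **(T4)** $H(\xi_R)+H(\zeta_R)\lesssim|R|\kappa$ for every $R$. Hence also $H(\eta_R)\lesssim|R|\kappa$.

Since $\Lambda\ge1$, (T1) implies $\ell\lesssim N+\Lambda\lesssim\ell$. Let $\omega(v)=v(v+\Lambda)^{-3/2}$, so that $|\omega'(v)|\le(v+\Lambda)^{-3/2}$. Then
$$g_i=\omega(N)\sum\tilde X\tilde Y-(N+\Lambda)^{-3/2}\sum\tilde X\sum\tilde Y,\tag{4}$$
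while $\eta_{ri}=\omega(\lambda_i)\tilde X\tilde Y$. So (T1) gives
$$\|g(x_A)\|_\infty\lesssim1,\qquad\|g(x_A)-\eta_A\|_\infty\lesssim\Lambda^{-1/2},\tag{5}$$
and the same for $B$.

**Lemma 4.** A sample from a null $P$ is $P$-typical with probability at least $1-\beta^2$.

*Proof.* (T1) is Bernstein's inequality with a union bound over cells.

For (T2), property (★) makes $\mathbb E\sum_r\eta_r\eta_r^\top$ diagonal, with entries at most 2. Also $\|\eta_r\|^2\le16s/\Lambda$. The matrix Chernoff bound [18] says that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$ has norm $O(\|\mathbb E\,\text{sum}\|_{\rm op}+b\ln(p/\beta'))$ with probability $1-\beta'$. This gives (T2).

For (T3) and (T4), reveal the tests in order. For each test reveal $X_a$ and $V_{S_a}$ first, and then $Y_a$.

Given the past, $g_i(x_A)$ is a linear form in the independent centered variables $\tilde Y$. Its squared coefficients sum to at most 1, and different cells of one test are conditionally independent. Thus, given $x_B$, the inner product in (T3) is subgaussian with variance proxy $\|g(x_B)\|^2$. This is $\tilde O(sk)$ when $x_B$ satisfies (T1). Similarly, $\langle\eta_r,g(x_B)\rangle$ is a martingale with $s$ increments of size $\tilde O(\Lambda^{-1/2})$. This proves (T3).

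For (T4), let $v$ be subgaussian with variance proxy $\sigma^2$. For every $\theta>0$,
$$\ln\mathbb Ee^{\theta H(v)}\le C(\theta+\theta^2)\sigma^2.$$
Indeed, if $\theta\sigma^2\le1/4$, use $\mathbb Ee^{\theta v^2}\le(1-2\theta\sigma^2)^{-1/2}$. Otherwise use $\mathbb Ee^{\theta|v|}\le2e^{\theta^2\sigma^2/2}$ and $\ln2\le4\theta\sigma^2$.

Fix $R$, and let $t_i$ count its records in cell $i$. Given the past, the coordinates of $\xi_R$ in one test are independent and subgaussian with proxies $4t_i/\Lambda$. Since $\sum_it_i=s|R|$,
$$\ln\mathbb Ee^{\theta H(\xi_R)}\le C(\theta+\theta^2)s|R|/\Lambda.$$
Taking $\theta=\sqrt{\Lambda/s}$ gives $H(\xi_R)\le CL|R|\kappa$, except with probability $e^{-50L|R|}$. The same argument applies to $\zeta_R$. A union bound over $R$ finishes the proof. ∎

**Lemma 5.** Let $x$ and $x'$ be typical for possibly different nulls, with features $\eta$ and $\eta'$. Suppose their $A$-halves agree outside $R\subseteq A$. Then
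$$g(x_A)-g(x'_A)=\eta_R-\eta'_R+e,\qquad\|e\|_1\lesssim|R|\kappa,$$
and $\|g(x_A)-g(x'_A)\|^2\lesssim|R|\kappa$. The same holds for $B$.

*Proof.* Fix a cell. Let $t$ and $t'$ count the records of $R$ in that cell in the two datasets.

First suppose $t,t'\le\Lambda/2$. Delete $R$ from $x_A$ and use (4). Each of the three sums changes by at most $4t$, and $N+\Lambda$ changes by a factor of at most 2. By (T1), the first term of (4) decreases by
$$(\omega(N)-\omega(N-t))\sum\tilde X\tilde Y+\omega(N-t)\sqrt\ell\,\xi_R=\eta_R+\tilde O\Big(\frac t\ell(1+|\xi_R|)\Big).$$
Expanding the product shows that the second term changes by $\tilde O(\frac t\ell(1+|\zeta_R|))$.

Since $t\le\ell$, both errors are $\lesssim t/\Lambda+H(\xi_R)+H(\zeta_R)$, evaluated in this cell. Deleting $R$ from $x'_A$ leaves the same records, so subtracting the two expansions gives
$$|e_i|\lesssim\frac{t+t'}\Lambda+H(\xi_{Ri})+H(\zeta_{Ri})+H(\xi'_{Ri})+H(\zeta'_{Ri}).$$

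In the remaining case $(t+t')/\Lambda>1/2$. The same bound then follows from (5) and $|v|\le1+H(v)$. Summing over cells and using (T4) bounds $\|e\|_1$.

Finally, the difference $\Delta=g(x_A)-g(x'_A)$ has $\|\Delta\|_\infty\lesssim1$. Therefore
$$\|\Delta\|^2\lesssim H(\Delta)\le9\big(H(\eta_R)+H(\eta'_R)+\|e\|_1\big)\lesssim|R|\kappa.\qquad∎$$

### C.2 The statistic and Theorem 4(a)

A *swap* exchanges positions $r$ and $r+n/2$ for each $r$ in some subset of $A$. Let $\mathcal T$ consist of the datasets $x$ for which some null $P$ makes at least a $1-\beta$ fraction of the swaps of $x$ typical. We call such a $P$ a *witness*. Define $\rho=\rho_{F,\Lambda}$ to be the Hamming distance to $\mathcal T$. It has sensitivity 1.

Under a null, Lemma 4 and Markov's inequality give $\mathbb P[\rho=0]\ge1-\beta$. McDiarmid's inequality then gives $\mathbb E\rho\le\sqrt n$. This proves part (a).

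### C.3 Theorem 4(b)

Now let the records come from an arbitrary distribution, and put $D=\mathbb E\rho+4\sqrt{nL}$. Then $\mathbb P[\rho>D]\le\beta$.

**Repairs.** Fix a rule that assigns to each dataset a nearest member of $\mathcal T$ and a witness. To *repair* a sample, apply a uniformly random swap, apply the rule, and undo the swap.

The swapped sample is independent of the swap. Given the swapped sample, the repaired dataset is therefore a uniformly random swap of a fixed member of $\mathcal T$, with a fixed witness.

Call a repair *good* if it changes at most $D$ records and its result is typical for the witness. This has probability at least $1-2\beta$. The *outputs* of a good repair are the vectors $g$ of its two halves. The outputs of any other repair are zero. Exchanging the halves shows that the two outputs have the same mean $\mu$. By (5), $\|\mu\|_\infty\lesssim1$.

**Lemma 6.** $\|\mu\|^2\lesssim\sqrt{sk}+D\kappa$.

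*Proof.* Draw four independent half-samples $x_A,x_B,y_A,y_B$. With independent randomness, perform three repairs:

- repair 0 on $(x_A,x_B)$, with outputs $g_A,g_B$;
- repair 1 on $(x_A,y_B)$, with first output $h_A$;
- repair 2 on $(y_A,x_B)$, with second output $h_B$.

Repairs 1 and 2 are independent, so $\mathbb E\langle h_A,h_B\rangle=\|\mu\|^2$. Put $\Delta_A=h_A-g_A$ and $\Delta_B=h_B-g_B$. Then
$$\langle h_A,h_B\rangle=\langle g_A,g_B\rangle-\langle\Delta_A,\Delta_B\rangle+\langle\Delta_A,h_B\rangle+\langle h_A,\Delta_B\rangle.\tag{6}$$
All quantities whose expectations we take are $\tilde O(s(k+n))$. Events of probability $O(\beta)$ thus contribute $O(1)$, and we may restrict to good repairs.

The $A$-halves produced by repairs 0 and 1 agree outside a set $R$ with $|R|\le2D$. Let $\eta^0$ and $\eta^1$ be their features. Lemma 5 gives
$$\Delta_A=\eta^1_R-\eta^0_R+e,\qquad\|e\|_1+\|\Delta_A\|^2\lesssim D\kappa,$$
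and similarly for $B$. Together with (T3), this bounds the first two terms of (6) by $\tilde O(\sqrt{sk}+D\kappa)$. The third term is
$$\langle\Delta_A,h_B\rangle=\langle\eta^1_R,h_B-\mu\rangle+\langle\eta^1_R,\mu\rangle-\langle\eta^0_R,g_B\rangle-\langle\eta^0_R,\Delta_B\rangle+\langle e,h_B\rangle.\tag{7}$$

The last three terms of (7) are $\tilde O(D\kappa)$. This follows, respectively, from (T3), from (3) and (T4), and from (5). The second term is at most $\frac14\|\mu\|^2+\tilde O(D\kappa)$, by (3) and (T4).

The first term of (7) needs a separate argument, because $R$ depends on $x_B$. Condition on a good repair 1 and define the seminorm
$$\|v\|_*=\max_{R'\subseteq A,\ |R'|\le2D}|\langle\eta^1_{R'},v\rangle|.$$
It is independent of $h_B$, and the term is at most $\|h_B-\mu\|_*$.

Let bars denote an independent copy of the whole experiment. Since $\bar h_A$ is independent of $\bar h_B$ and has mean $\mu$, Jensen's inequality gives
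$$\mathbb E\|h_B-\mu\|_*\le\mathbb E\|\bar h_B-\bar h_A\|_*\le\mathbb E\|\bar g_B-\bar g_A\|_*+\mathbb E\|\bar\Delta_A\|_*+\mathbb E\|\bar\Delta_B\|_*.$$
For good repairs, the last two seminorms are $\tilde O(D\kappa)$ by (3), (T4) and Lemma 5.

For the remaining seminorm, fix $v=\eta^1_r$. It satisfies $\|v\|^2\le16s/\Lambda$ and $\|v\|_1\le4s/\sqrt\Lambda$. By (5),
$$\langle v,\bar g_B-\bar g_A\rangle=\langle v,\bar\eta^0_B-\bar\eta^0_A\rangle+\tilde O(s/\Lambda).$$
The random swap makes the inner product on the right a sum with independent random signs. Condition (T2) is invariant under swaps, and it bounds the sum of the squared coefficients by $\tilde O(\|v\|^2(1+s/\Lambda))=\tilde O(\kappa^2)$.

By Hoeffding's inequality, these inner products are $\tilde O(\kappa)$ for all $r$, except with probability $\beta$. Hence $\|\bar g_B-\bar g_A\|_*\lesssim D\kappa$.

The fourth term of (6) is symmetric to the third. Taking expectations in (6) gives
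$$\|\mu\|^2\le\tfrac12\|\mu\|^2+\tilde O(\sqrt{sk}+D\kappa).\qquad∎$$

**Repairs preserve the signal.** Assume that every test of the chain is heavy. From here on, $\lambda_i$ and $\mathrm{Cov}_i$ refer to the sampling distribution. By pigeonhole, there is a power of two $\Lambda$ for which $\mathcal C=\{i:\Lambda\le\lambda_i<2\Lambda\}$ satisfies
$$\sum_{i\in\mathcal C}\lambda_i|\mathrm{Cov}_i|\gtrsim sn\alpha .$$
We have $|\mathcal C|\le sk'$, where $k'=\min\{k,n/\Lambda\}$.

For an unrepaired half, the numerator of $g_i$ has conditional mean $N(N-1)\mathrm{Cov}_i$. For $i\in\mathcal C$, we have $N\ge\max(2,\Lambda/2)$ with probability at least $c$. So $|\mathbb Eg_i(x_A)|\ge c\sqrt\Lambda\,|\mathrm{Cov}_i|$, and
$$\sum_{i\in\mathcal C}|\mathbb Eg_i(x_A)|\gtrsim sn\alpha/\sqrt\Lambda.$$

On the other hand, the $\ell_1$ sensitivity of $g$ gives $\|\mu-\mathbb Eg(x_A)\|_1\le CsD/\sqrt\Lambda$. So either $D\gtrsim n\alpha$, which proves the theorem, or $\sum_{i\in\mathcal C}|\mu_i|\gtrsim sn\alpha/\sqrt\Lambda$. In the second case, Cauchy–Schwarz and Lemma 6 give
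$$\frac{sn^2\alpha^2}{\Lambda k'}\lesssim\|\mu\|^2\lesssim\sqrt{sk}+D\Big(\sqrt{\frac s\Lambda}+\frac s\Lambda\Big).$$

The left side is at least $sn\alpha^2\ge L^{C_0}s\sqrt k$, so it absorbs the term $\sqrt{sk}$. Since $k'\sqrt\Lambda\le\sqrt{nk}$,
$$D\gtrsim\min\Big\{\frac{\sqrt s\,n^2\alpha^2}{k'\sqrt\Lambda},\ \frac{n^2\alpha^2}{k'}\Big\}\ge\min\{\sqrt s\,D_1,\ D_2\}.$$
This proves Theorem 4. ∎

## Appendix D. Proof for Chain-PC

The score has sensitivity at most 4, so the algorithm is $\epsilon$-private.

**Consequences of the sample size.** Let $B=L^{C_0/2}$. The hypothesis on $n$ gives
$$\frac{(n\alpha)^4}{k^3}\ge\frac{Bd}\epsilon,\qquad D_2\ge\frac{Bd}\epsilon,\qquad D_1\ge\frac{B\sqrt d}\epsilon,\qquad\min\{D_1,D_2\}\ge B\sqrt n.\tag{8}$$
For the second inequality, use $n^2\alpha^2/k=((n\alpha)^4/k^3)^{1/3}(n\alpha)^{2/3}$. For the fourth, use $N_0\ge\sqrt k/\alpha^2$ and
$$N_0\ge(\sqrt k/\alpha^2)^{1/3}(k^{3/4}/\alpha)^{2/3}=k^{2/3}/\alpha^{4/3}.$$

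**The true skeleton.** There are at most $e^{2sL}$ chains of length $s$. By McDiarmid's inequality, with probability $0.99$ every $\rho_{F,\Lambda}$ is within $O(\sqrt{n|F|L})$ of its mean. Assume this event and the event of Theorem 2. Theorems 2(a) and 4(a) then give $\mathrm{score}(E^*)=0$.

**Other skeletons.** Suppose $E\supseteq E_0$ omits $s\ge1$ edges of $E^*$. We claim that
$$\mathrm{score}(E)\ge96s\ln d/\epsilon.\tag{9}$$

Take any DAG $G$ with skeleton $E$ and a topological order of it. Assign each omitted edge to its later endpoint. Because $E^*$ has maximum degree at most $q$, at least $\lceil s/q\rceil$ different endpoints occur. Choosing one omitted edge for each of $\lceil s/q\rceil$ endpoints gives a chain of $G$. The omitted edges are strong, so every test in this chain has $\mathrm{dep}\ge\alpha$.

If one of these tests is light, Theorem 2(b) and (8) give the required bound on $\mathrm{score}(G)$, since $s\le dq$.

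Otherwise all of them are heavy. A subsequence of a chain is a chain. So, for an absolute constant $c_1$ and every $1\le s'\le\lceil s/q\rceil$, Theorem 4(b) gives
$$\mathrm{score}(G)\ge L^{-c_1}\min\{\sqrt{s'}D_1,D_2\}-L^{c_1}\sqrt{ns'}.$$

Choose the largest such $s'$ with $2L^{2c_1}\sqrt{ns'}\le D_2$. By (8), it exists and the subtracted term is at most half of the first term. If $s'<\lceil s/q\rceil$, then maximality and (8) give $\sqrt{s'}D_1\ge D_2$. In either case,
$$\mathrm{score}(G)\ge\tfrac12L^{-c_1}\min\{\sqrt{s/q}\,D_1,\ D_2\}\ge\frac{Bs}{2L^{c_1}q\epsilon}.$$
For $C_0$ large enough, this proves (9).

**The output.** At most $d^{2(s+t)}$ skeletons omit $s$ edges of $E^*$ and add $t$ others. By (9) and the nonnegativity of the score, each has weight at most $d^{-6(t-s)}d^{-12s}=d^{-6(s+t)}$ times the weight of $E^*$. The total relative weight of all wrong skeletons is therefore at most
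$$\sum_{(s,t)\ne(0,0)}d^{-4(s+t)}<0.01.$$
So `Chain-PC` outputs $E^*$ with probability at least $0.97$. This proves Theorem 5. ∎
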